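# The Dimension Price of Local Privacy in Combinatorial Semi-Bandits Is the Dvoretzky Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Combinatorial Semi-Bandits (CSB) under $\varepsilon$-Local Differential Privacy (LDP) with rewards that are smooth in an arbitrary symmetric norm on $\mathbb R^K$, where $K$ bounds the size of a super arm. For the $L_\infty$ norm, Chen et al. (2020) obtained a private regret bound with no dependence on $K$. We ask which property of the norm decides how much dimension privacy charges for. With $m$ base arms and $T$ rounds, we prove that the minimax regret is
$$\Theta\Big(b\sqrt{mT}\,\sqrt{1+k_*/\min\{\varepsilon,\varepsilon^2\}}\Big),$$
where $b$ is the Euclidean Lipschitz constant of the norm and $k_*$ is its Dvoretzky dimension. The constants are universal, and the result covers every $\varepsilon\in(0,\infty]$ under mild explicit conditions on $m$ and $T$. Since $k_*=\Omega(\ln K)$, no symmetric norm makes local privacy dimension-free, and $L_\infty$ is the cheapest. The case $\varepsilon=\infty$ also removes all logarithmic factors from the non-private minimax regret for non-linear rewards.

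## 1 Introduction

In Combinatorial Semi-Bandits, a server repeatedly offers a user a set of at most $K$ out of $m$ base arms and observes the outcome of each offered arm. These outcomes are personal data. Under LDP each user randomizes them before sending, so one privacy budget must cover up to $K$ numbers.

Chen et al. (2020) showed that the resulting loss depends on the norm in which the reward is smooth. For $L_\infty$, each user can report only the least pulled arm. This gives regret $O(mB_\infty^2\ln T/(\varepsilon^2\Delta))$, where $\Delta$ is the reward gap, with no factor of $K$. For $L_1$, their bound loses a factor $K$ against the non-private one. They define smoothness for every $L_p$, but treat only these two cases.

This suggests a question: *what property of the norm determines the dimension that privacy charges for, and is there a norm for which the charge really vanishes?* Bounds proportional to $\ln T$ cannot settle it, because $\ln T$ absorbs $\ln K$. We therefore determine the minimax regret up to universal constants, with and without privacy.

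**Main Difficulty:** The effect can be as small as $\sqrt{\ln K}$, so no logarithm may be lost. For the upper bound, this excludes union bounds over rounds, base arms or super arms. It also excludes the usual potential argument, which sums a harmonic series for each arm. For the lower bound, a general norm may weigh many small errors and a few large errors equally. The hard instance must then force errors at all these scales at once, against mechanisms that read all $K$ outcomes.

**Our Contributions:** For a symmetric norm $\|\cdot\|$ on $\mathbb R^K$ and a standard Gaussian vector $g$, put
$$b=\max_{\|x\|_2=1}\|x\|,\qquad w=\mathbb E\|g\|,\qquad k_*=(w/b)^2,\qquad \phi=\min\{\varepsilon,\varepsilon^2\}.$$
The number $k_*$ is the *Dvoretzky dimension*. Up to constants, it is the largest dimension of a random subspace on which the norm is nearly Euclidean (Milman, 1971; Milman and Schechtman, 1997).

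**(1)** We prove that the minimax regret is $\Theta\big((b+w/\sqrt\phi)\sqrt{mT}\big)$. So in the worst case, privacy multiplies the number of users needed for a given average regret by $\Theta(1+k_*/\phi)$. It costs only a constant factor exactly when $\varepsilon=\Omega(k_*)$.

**(2)** We show that the dimension cost never vanishes. For the reward $\min_{i\in S}\mu_i$ on all $K$-subsets and $\varepsilon\le1$, the regret is $\Theta(\sqrt{mT\ln(eK)}/\varepsilon)$, against $O(\sqrt{mT})$ without privacy.

**(3)** For $L_p$ norms and $\varepsilon\le 1$, we attain the optimal rate with one approximation-oracle call and two reported bits per round.

Section 2 gives the setting. Section 3 treats $L_p$ norms, Section 4 treats all symmetric norms, and Section 5 concludes. Deferred proofs are in the appendices.

| Smoothness | $\varepsilon$-LDP, $\varepsilon\le1$ | Non-private | $k_*$ |
|---|---|---|---|
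| $B_\infty$ | $B_\infty\sqrt{\ln (eK)}/\varepsilon$ | $B_\infty$ | $\ln (eK)$ |
| $B_p$, $2\le p\le\ln (eK)$ | $B_p\sqrt p\,K^{1/p}/\varepsilon$ | $B_p$ | $pK^{2/p}$ |
| $B_p$, $1\le p\le2$ | $B_pK^{1/p}/\varepsilon$ | $B_pK^{1/p-1/2}$ | $K$ |
| both $B_1$ and $B_\infty=kB_1$, $k\in[K]$ | $B_\infty\sqrt{\ln(eK/k)}/\varepsilon$ | $\sqrt{B_1B_\infty}$ | $k\ln(eK/k)$ |
| any symmetric norm | $w/\varepsilon$ | $b$ | $(w/b)^2$ |

*Table 1. Minimax regret divided by $\sqrt{mT}$, and the Dvoretzky dimension. All entries are tight up to universal constants.*

### 1.1 Other Related Work

The closest private result is that of Chen et al. (2020). Their analysis gives the gap-free bound $O(B_\infty\sqrt{mT\ln T}/\varepsilon)$ for $\varepsilon\le1$, and hence $O(B_pK^{1/p}\sqrt{mT\ln T}/\varepsilon)$. Their lower bounds concern the coefficient of $\ln T$. Wang et al. (2021) study $(\varepsilon,\delta)$-LDP without discarding outcomes, and Basu et al. (2019) prove minimax lower bounds for $K=1$.

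Without privacy, CUCB has regret $O(B_\infty\sqrt{mT\ln T})$ and $O(B_1\sqrt{mKT\ln T})$ (Chen et al., 2016; Wang and Chen, 2017). Merlis and Mannor (2019) remove polynomial factors of $K$ under a weighted Euclidean condition. For linear rewards, mirror descent attains $\Theta(\sqrt{mKT})$ (Audibert et al., 2014), and an index policy attains $O(\ln K\sqrt{mKT})$ (Ye et al., 2025).

The factor $\min\{\varepsilon,\varepsilon^2\}$ is known from private mean estimation (Duchi and Rogers, 2019; Barnes et al., 2020), and Acharya et al. (2020) treat estimation under $L_p$ losses. Our Lemma 6 is a version of their information bounds. Other borrowed ideas are credited where they are used.

## 2 Preliminaries

The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants, and $C$ denotes such a constant. For a random variable, $\|Z\|_{L^q}=(\mathbb E|Z|^q)^{1/q}$.

### 2.1 Combinatorial Semi-Bandits

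The decision set $\mathcal S$ consists of nonempty subsets of $[m]$ of size at most $K\le m$, called super arms. Outcome vectors $X_t$ are i.i.d. from an unknown distribution $\mathcal D$ on $[0,1]^m$ with mean $\mu$. Their coordinates may be arbitrarily dependent. Playing $S$ earns expected reward $r_\mu(S)$. The server knows $\mathcal S$, $r$ and $T$.

A norm is *symmetric* if it is invariant under permutations and sign changes of coordinates. Such a norm is monotone in the absolute values of the coordinates. We write $x_S$ for the restriction of $x$ to $S$, padded with zeros to length $K$.

**Assumption 1 (Norm-bounded smoothness).** $|r_\mu(S)-r_{\mu'}(S)|\le\|(\mu-\mu')_S\|$ for all $S\in\mathcal S$ and $\mu,\mu'\in[0,1]^m$.

**Assumption 2 (Monotonicity).** $r_\mu(S)$ is nondecreasing in each coordinate of $\mu$.

The choice $\|\cdot\|=B_p\|\cdot\|_p$ is $B_p$-bounded smoothness. With $\mathrm{opt}_\mu=\max_Sr_\mu(S)$, the regret is
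$$\mathrm{Reg}(T)=T\,\mathrm{opt}_\mu-\mathbb E\sum_{t\le T} r_\mu(S_t).$$
For nonnegative rewards, an $(\alpha,\beta)$-oracle takes a vector $\theta$ and, with probability at least $\beta$, returns $S$ with $r_\theta(S)\ge\alpha\,\mathrm{opt}_\theta$. The approximation regret $\mathrm{Reg}_{\alpha,\beta}$ replaces $\mathrm{opt}_\mu$ by $\alpha\beta\,\mathrm{opt}_\mu$.

The next lemma contains all the geometry we need.

**Lemma 1.** *Let $h_j=\sqrt{\ln(eK/j)}$ for $j\in[K]$. For every symmetric norm:*

*(a) $\|x\|^4\le\tau^4\|h\|^4\cdot\frac1K\sum_je^{x_j^2/\tau^2}$ for all $x$ and all $\tau>0$;*

*(b) $w\asymp\|h\|$;*

*(c) $\ln(eK)\lesssim k_*\le K$.*

The values of $w$ in Table 1 follow by evaluating $\|h\|$. In the fourth row, the norm is $B_1$ times the sum of the $k$ largest absolute coordinates.

### 2.2 Local Differential Privacy

A mechanism $\mathcal M$ is $\varepsilon$-LDP if $\Pr[\mathcal M(x)\in U]\le e^\varepsilon\Pr[\mathcal M(x')\in U]$ for all $x,x',U$. In round $t$, an $\varepsilon$-LDP algorithm uses earlier messages and its own randomness to choose $S_t$ and an $\varepsilon$-LDP mechanism $\mathcal M_t$. It then receives $\mathcal M_t(X_{t,S_t})$. The value $\varepsilon=\infty$ means no constraint. For a given norm, define
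$$\mathfrak R_\varepsilon=\sup_{(\mathcal S,r)}\ \inf_{\varepsilon\text{-LDP algorithms}}\ \sup_{\mathcal D}\ \mathrm{Reg}(T),$$
where $(\mathcal S,r)$ ranges over problems satisfying Assumptions 1 and 2.

Our algorithms use only randomized response (Warner, 1965). Given a budget $\varepsilon'$, let $\sigma=\coth(\varepsilon'/2)\le1+2/\varepsilon'$. When arm $i$ is *queried*, the user reports $\frac{1+\sigma}2$ with probability $\frac12+\frac{X_{t,i}-1/2}\sigma$, and $\frac{1-\sigma}2$ otherwise. This report is unbiased and $\varepsilon'$-LDP, and the budgets of several queries add.

The *counter* $N_i$ is one plus the number of stored reports on arm $i$. The estimate $\hat\mu_i$ is their average clipped to $[0,1]$, or $1/2$ if there are none. Let $\zeta_i(N)$ be the value of $|\hat\mu_i-\mu_i|$ when $N_i=N$, and let $\bar\zeta_i(N)=\sup_{N'\ge N}\zeta_i(N')$. We extend each report sequence by independent copies, so these are defined for all $N$.

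**Lemma 2.** *(a) $\Pr[\bar\zeta_i(N)>x]\le2e^{-Nx^2/\sigma^2}$. Hence $\|\bar\zeta_i(N)\|_{L^q}\lesssim\sigma\sqrt{q/N}$ for $q\ge1$.*

*(b) Suppose that in each of a given set of rounds, conditionally on the past and on $S_t$, each arm of $S_t$ is queried with probability at least $\pi$. Let $\Psi_i(N)\ge0$ be a function of $N$ and $\zeta_i(N)$, and let $N_{t,i}$ be the counter at the start of round $t$. Then, summing over those rounds,*
$$\mathbb E\sum_t\mathbf 1\{i\in S_t\}\Psi_i(N_{t,i})\le\frac1\pi\sum_{N\ge1}\mathbb E\Psi_i(N).$$

## 3 $B_p$-Bounded Smooth CSB with Privacy Guarantee

### 3.1 An Oracle-Based Algorithm

We begin by modifying the least-pulled-arm algorithm of Chen et al. (2020) in two ways. As in MOSS (Audibert and Bubeck, 2009), the confidence level depends on how far a counter is from $T/m$. We also query one random arm, so that an overestimated arm is corrected even when it is not the least pulled.

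> **Algorithm 1 (CUCB-Pair).** Set $q=\min\{p,\ln(eK)\}$, $\varepsilon'=\varepsilon/2$, $n_0=T/m$, $\tau=\sigma\sqrt{q/n_0}$ and $\rho(N)=\tau(n_0/N)^{3/4}$. In each round:
>
> 1. Let $\bar\mu_i=\min\{1,\hat\mu_i+\rho(N_i)\}$ for all $i$, and play $S_t=\mathrm{Oracle}(\bar\mu)$.
> 2. Query an arm $I_t\in\arg\min_{i\in S_t}N_i$ and a uniformly random arm of $S_t$, once if they coincide.

Each user answers at most two queries, which gives the privacy guarantee.

**Theorem 1.** *Algorithm 1 is $\varepsilon$-LDP.*

**Theorem 2.** *Let $1\le p\le\infty$, $\varepsilon\le1$ and $T\ge m$. For nonnegative, monotone, $B_p$-bounded smooth rewards, Algorithm 1 satisfies*
$$\mathrm{Reg}_{\alpha,\beta}(T)\lesssim \frac{B_pK^{1/p}}{\varepsilon}\sqrt{mT\min\{p,\ln(eK)\}}.$$

The proof is in Appendix B. Compared with the earlier bound, $\ln T$ is replaced by $\min\{p,\ln(eK)\}$.

### 3.2 Lower Bound for $p=\infty$

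The remaining logarithm is necessary, already for the bottleneck reward.

**Theorem 3.** *Let $m\ge6K$, $\varepsilon<\infty$ and $T\ge m\ln(eK)/\phi$. Let $\mathcal S$ be the family of all $K$-subsets, and let $r_\mu(S)=\min_{i\in S}\mu_i$. Every $\varepsilon$-LDP algorithm has regret $\gtrsim\sqrt{mT\ln(eK)/\phi}$ on some instance with independent Bernoulli outcomes.*

The proof is in Appendix D. The server must find all $K$ good arms, including the one whose reports were least lucky. Without privacy, Theorem 5 below gives regret $O(\sqrt{mT})$ for the same problem. Lower bounds for the other values of $p$ follow from Theorem 6.

## 4 Norm-Bounded Smooth CSB with Privacy Guarantee

### 4.1 Upper Bound

Let $d=\min\{K,\lceil\varepsilon\rceil\}$. For a counter vector $N$, let $L(S,N)$ be the $\min\{d,|S|\}$ arms of $S$ with the smallest counters, with ties broken by index. Put
$$v(S,N)=\sum_{i\in L(S,N)}1/N_i .$$
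A *plan* $P$ is a list of pairs $(S,Q)$ with $Q\subseteq S$ and $|Q|\le d$. Its counters are $N^P_i=1+\#\{(S,Q)\in P:i\in Q\}$.

The algorithm is a form of phased elimination (Lattimore and Szepesvári, 2020), with a greedy design in the manner of Wynn (1970). Three features replace the union bound:

- Each plan is replayed on fresh users, so its counters are independent of the estimation errors.
- Estimates are updated after every play, so an overestimated super arm is corrected by being played.
- One greedy choice is protected from deletion, so deleting the best super arm costs little.

> **Algorithm 2 (Replay-Elimination).** Set $\varepsilon'=\varepsilon/(2d)$ and
> $$u_n=\sigma\Big(b+\frac w{\sqrt d}\Big)\sqrt{\frac mn},\qquad\eta_n=u_n\Big(\frac Tn\Big)^{1/3}.$$
> Start with $\mathcal A=\mathcal S$ and an empty plan $P$. Run phases $n=1,2,4,\dots$ until round $T$.
>
> 1. **Replay.** Discard all reports. For each $(S,Q)\in P$, play $S$ and query $Q$. Set $N^0=N^P$, then empty $P$.
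> 2. **Exploit.** For $n$ rounds, play $S_t\in\arg\max_{S\in\mathcal A}r_{\hat\mu}(S)$. Let $\lambda$ be the average of the $n$ maxima. Let $G$ be a uniformly random one of these $n$ plays.
> 3. **Explore.** In each of $n$ rounds, delete from $\mathcal A$ every $S\ne G$ with $r_{\hat\mu}(S)<\lambda-\eta_n$. Then play $S_t\in\arg\max_{S\in\mathcal A}v(S,N^P)$ and append $(S_t,L(S_t,N^P))$ to $P$.
>
> In each round of Steps 2 and 3, query the union of $L(S_t,N^0)$ and a uniformly random subset of $S_t$ of size $\min\{d,|S_t|\}$.

Each user answers at most $2d$ queries, so privacy again follows by composition.

**Theorem 4.** *Algorithm 2 is $\varepsilon$-LDP.*

**Theorem 5.** *Under Assumption 1, for every $T$ and every $\varepsilon\in(0,\infty]$, Algorithm 2 satisfies*
$$\mathrm{Reg}(T)\lesssim\big(b+w/\sqrt\phi\big)\sqrt{mT}.$$

We use two lemmas, proved in Appendix C. The first says that the greedy design loses no logarithm, however the active family shrinks.

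**Lemma 3.** *At the start of phase $n$, every $S\in\mathcal A$ satisfies $v(S,N^P)\le16m/n$.*

The second bounds the error of one fixed super arm and the average error of the played ones.

**Lemma 4.** *Let $S^\circ$ maximize $r_\mu$ over $\mathcal A$ at the start of phase $n$. Let $\zeta^t=|\hat\mu-\mu|$ at the start of round $t$. With $t$ ranging over the $2n$ rounds of Steps 2 and 3, put*
$$E_1=\max_t\|\zeta^t_{S^\circ}\|,\qquad E_2=\Big(\frac1n\sum_t\|\zeta^t_{S_t}\|^2\Big)^{1/2},\qquad E=E_1+E_2 .$$
*Then $\mathbb EE^4\lesssim u_n^4$.*

*Proof of Theorem 5.* Every phase that starts has $n\le T$. We let the last phase finish, which can only increase the regret. Write $o_n=r_\mu(S^\circ)$ in phase $n$, so that $o_1=\mathrm{opt}_\mu$.

*Step 2.* Every maximum in this step is at least $r_{\hat\mu}(S^\circ)\ge o_n-E_1$. It is also at most $r_\mu(S_t)+\|\zeta^t_{S_t}\|$, and $r_\mu(S_t)\le o_n$. Therefore
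$$0\le o_n-r_\mu(S_t)\le E_1+\|\zeta^t_{S_t}\|,\qquad o_n-E_1\le\lambda\le o_n+E_2. \tag{1}$$
Since $G$ is a uniformly random play of this step,
$$\mathbb E\big(o_n-r_\mu(G)\big)^2\le\mathbb EE^2\lesssim u_n^2. \tag{2}$$

*Step 3.* A played super arm either equals $G$ or has just survived the deletion test. In the second case, (1) gives
$$o_n-r_\mu(S_t)\le E_1+\eta_n+\|\zeta^t_{S_t}\|.$$
So the expected sum of $o_n-r_\mu(S_t)$ over Steps 2 and 3 is $\lesssim n(u_n+\eta_n)\lesssim n\eta_n$. The next replay repeats the plays of Step 3, and the first replay is empty. Hence
$$\mathrm{Reg}(T)\lesssim\sum_n n\big(\eta_n+\mathbb E[\mathrm{opt}_\mu-o_n]\big), \tag{3}$$
where $n$ ranges over powers of two up to $T$.

*Loss from deletions.* If $S^\circ$ is deleted, then $o_n-E_1<\lambda-\eta_n\le o_n+E_2-\eta_n$, so $E>\eta_n$. Since $G$ survives the phase,
$$o_n-o_{2n}\le(o_n-r_\mu(G))\,\mathbf 1\{E>\eta_n\}.$$
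By Cauchy–Schwarz, (2), and Markov's inequality for $E^4$,
$$\mathbb E[o_n-o_{2n}]\lesssim u_n(u_n/\eta_n)^2=u_T(n/T)^{1/6}.$$
Summing over phases gives $\mathbb E[\mathrm{opt}_\mu-o_n]\lesssim u_T$. Also $n\eta_n=Tu_T(n/T)^{1/6}$. Thus (3) yields
$$\mathrm{Reg}(T)\lesssim Tu_T=\sigma(b+w/\sqrt d)\sqrt{mT}.$$

If $\varepsilon\le1$, then $d=1$ and $\sigma\le5/\varepsilon$, and $b\lesssim w$ by Lemma 1(c). If $\varepsilon>1$, then $\sigma\le9$, and either $d\ge\varepsilon$, or $d=K$ and $w/\sqrt d\le b$. Each case gives the claim. ∎

### 4.2 Lower Bounds

**Theorem 6.** *Let $m\ge6K$. For every symmetric norm:*

*(a) if $T\ge m$, then $\mathfrak R_\infty\gtrsim b\sqrt{mT}$;*

*(b) if $\varepsilon<\infty$ and $T\ge m\ln(eK)/\phi$, then $\mathfrak R_\varepsilon\gtrsim w\sqrt{mT/\phi}$.*

All our hard instances are built from one component. A *block* has parameters $(n,k,J,\delta)$ with $1\le J\le k\le n/4$ and $0<\delta\le1/4$.

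- It contains a set $\mathcal C$ of $n$ candidate arms, together with $J$ spare arms.
- A hidden set $V\subseteq\mathcal C$ has size uniform on $\{k-J,\dots,k\}$ and is uniform given its size.
- Arms in $V$ have mean $\frac12+\delta$. Spare arms have mean $\frac12+\frac\delta2$. The other candidates have mean $\frac12$.
- A super arm takes any $k$ arms of the block. The block pays the sum of the $J$ smallest of their means.

An instance consists of disjoint blocks with independent hidden sets and independent Bernoulli outcomes. Its reward is a nonnegative weighted sum of the block payments. Arms outside the blocks belong to no super arm.

For $J=1$, the means and the counting argument are modeled on the subset-selection lower bound of Kalyanakrishnan et al. (2012), where one arm is sampled at a time. We extend that argument to force order $J$ simultaneous mistakes against arbitrary private mechanisms. We then combine blocks whose forced errors reproduce the profile $h$, weighted by a dual vector of the norm. Appendix D gives the proof.

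**Remark.** Chen et al. (2020) also assume a realized reward $R(S,X)$ with mean $r_\mu(S)$. In each hard family above, every mean takes at most two values, so $r_\mu(S)$ agrees on the family with a multilinear polynomial in $\mu_S$. Evaluating this polynomial at $X_S$ gives such an $R$. Its range may be large, which their model permits. It is a function of $X_S$, so the lower bounds also cover users who report their reward.

Since $\mathfrak R_\varepsilon\ge\mathfrak R_\infty$, Theorems 5 and 6 together answer our question.

**Theorem 7.** *For every symmetric norm, every $\varepsilon\in(0,\infty]$, $m\ge6K$ and $T\ge m\max\{1,\ln(eK)/\phi\}$,*
$$\mathfrak R_\varepsilon\asymp\Big(b+\frac w{\sqrt\phi}\Big)\sqrt{mT},\qquad\Big(\frac{\mathfrak R_\varepsilon}{\mathfrak R_\infty}\Big)^2\asymp1+\frac{k_*}{\min\{\varepsilon,\varepsilon^2\}}.$$

For $L_1$ we have $k_*\asymp K$. So the extra factor $K$ conjectured by Chen et al. (2020) does appear in the squared minimax regret. Theorem 7 makes no claim about the coefficient of $\ln T$ on a fixed instance.

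## 5 Conclusion and Future Work

Without privacy, the minimax regret of smooth CSB is set by the maximum of the smoothness norm on the Euclidean sphere. Under strong local privacy it is set by the Gaussian mean of the norm. The squared ratio of the mean to the maximum is the Dvoretzky dimension, which ranges from order $\ln K$ for $L_\infty$ to order $K$ for $L_1$ and $L_2$.

Algorithm 2 enumerates the decision set. Whether an oracle-based algorithm can match it for every symmetric norm and every $\varepsilon$ is open. The exact minimax rate under central differential privacy is also left open.

## Appendices

### A Proofs of Lemmas 1 and 2

Let $x^\downarrow$ be the nonincreasing rearrangement of $(|x_j|)_j$. Splitting the coordinates by residue modulo an integer $\ell$ shows that
$$|x_j|\le y^\downarrow_{\lceil j/\ell\rceil}\ \text{ for all }j\quad\Longrightarrow\quad\|x\|\le\ell\|y\|. \tag{4}$$

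*Proof of Lemma 1.* (a) Let $A=\frac1K\sum_je^{x_j^2/\tau^2}\ge1$. Then $j\exp((x_j^\downarrow)^2/\tau^2)\le KA$, so
$$(x^\downarrow_j)^2\le\tau^2\big(\ln(K/j)+\ln A\big)\le\tau^2h_j^2\sqrt A .$$
Taking norms gives (a).

(b) Part (a) with $x=g$ and $\tau=2$ gives $w\lesssim\|h\|$.

For the converse, define $z_j$ by $\Pr[|g_1|\ge z_j]=j/(2K)$. Gaussian tail estimates give $z_j\gtrsim h_j$. The number of coordinates with $|g_i|\ge z_j$ is binomial with mean $j/2$. By the Paley–Zygmund inequality, it exceeds $j/4$ with probability at least $1/12$. Hence $\mathbb Eg^\downarrow_{\lceil j/4\rceil}\gtrsim h_j$. By (4) and Jensen's inequality, $\|h\|\lesssim\|\mathbb Eg^\downarrow\|\le w$.

(c) We have $w\le b\,\mathbb E\|g\|_2\le b\sqrt K$. If $\|x\|_2=1$, then
$$x_j^\downarrow\le j^{-1/2}\le h_j/\sqrt{\ln(eK)},$$
because $j\ln(eK/j)$ increases on $[1,K]$. So $b\sqrt{\ln(eK)}\le\|h\|\lesssim w$. ∎

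*Proof of Lemma 2.* (a) Queries are chosen before $X_t$ is seen, so the successive reports on one arm are i.i.d. They have mean $\mu_i$ and lie in an interval of length $\sigma$. Their averages form a reverse martingale, and clipping only reduces the error.

For $N\ge2$, Doob's maximal inequality and Hoeffding's lemma give the bound $2e^{-2(N-1)x^2/\sigma^2}\le2e^{-Nx^2/\sigma^2}$. For $N=1$ and $x<1/2$, the claimed bound exceeds one. For $N=1$ and $x\ge1/2$, it follows from the case $N=2$, since $\zeta_i(1)\le1/2$. Integrating the tail gives the moment bound.

(b) The value $\Psi_i(N_{t,i})$ is determined by the past. So the left side is at most $\pi^{-1}\mathbb E\sum_t\mathbf 1\{i\text{ queried at }t\}\Psi_i(N_{t,i})$. Each counter value occurs at most once in this sum. ∎

### B Proof of Theorem 2

Since $\|x\|_p\le\|x\|_q$, the reward is smooth for the norm $B_p\|\cdot\|_q$. Define
$$\Xi_i(N)=(\zeta_i(N)-\rho(N)-\tau)_+\le\frac{\zeta_i(N)^5}{(\rho(N)+\tau)^4}.$$
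Let $2^k\le N<2^{k+1}$ and $z=2^k/n_0$. Then $\rho(N)+\tau\ge\frac\tau2\max\{z^{-3/4},1\}$, and Lemma 2(a) gives $\|\bar\zeta_i(2^k)\|_{L^{5q}}\lesssim\tau z^{-1/2}$. Thus
$$\Big\|\max_{2^k\le N<2^{k+1}}\Xi_i(N)\Big\|_{L^q}\lesssim\tau\min\{z^{1/2},z^{-5/2}\}.$$
The $k$-th range contains $n_0z$ values of $N$. Summing over $k\ge0$ gives
$$\big\|\sup_N\Xi_i(N)\big\|_{L^q}\lesssim\tau,\qquad\sum_N\mathbb E\,\Xi_i(N)^q\le n_0(C\tau)^q. \tag{5}$$

Let $S^*$ be optimal. Rewards are nonnegative, so $\mathbb E[r_{\bar\mu}(S_t)\mid\text{past}]\ge\alpha\beta\,r_{\bar\mu}(S^*)$. By monotonicity and smoothness, round $t$ contributes at most
$$B_p\,\mathbb E\big[\|((\mu-\bar\mu)_+)_{S^*}\|_q+\|((\bar\mu-\mu)_+)_{S_t}\|_q\big]$$
to the approximation regret. Write $\Xi^t_i=\Xi_i(N_{t,i})$. Then $\mu_i-\bar\mu_i\le\tau+\Xi_i^t$ and $\bar\mu_i-\mu_i\le2\rho(N_{t,i})+\tau+\Xi^t_i$. Therefore
$$\frac{\mathrm{Reg}_{\alpha,\beta}(T)}{B_p}\le\mathbb E\sum_t\Big[2K^{1/q}\big(\tau+\rho(N_{t,I_t})\big)+\|\Xi^t_{S^*}\|_q+\|\Xi^t_{S_t}\|_q\Big].$$

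We bound the three terms in turn. If $T_i$ counts the rounds with $I_t=i$, then concavity gives
$$\sum_t\rho(N_{t,I_t})\le4\tau n_0^{3/4}\sum_iT_i^{1/4}\le4\tau T .$$
By (5), $\mathbb E\|\Xi^t_{S^*}\|_q\lesssim K^{1/q}\tau$. By Jensen's inequality, Lemma 2(b) with $\pi=1/K$, and (5),
$$\mathbb E\sum_t\|\Xi^t_{S_t}\|_q\le T\Big(\frac KT\,mn_0(C\tau)^q\Big)^{1/q}=CK^{1/q}\tau T .$$
So the regret is $\lesssim B_pK^{1/q}\sigma\sqrt{qmT}$. Finally, $K^{1/q}\le eK^{1/p}$ and $\sigma\le5/\varepsilon$. ∎

### C Omitted Proofs for Theorem 5

*Proof of Lemma 3.* For $n=1$ we have $v\le d\le m$.

Now consider Step 3 of any phase, and number its rounds from $1$. In round $t$, let $N^t$ be the plan counters, $Q_t$ the appended set, and $v_t$ the maximum of $v(\cdot,N^t)$ over the active family. Note that $v(S,N)$ is the maximum of $\sum_{i\in Q}1/N_i$ over $Q\subseteq S$ with $|Q|\le d$. Counters grow and the family shrinks, so $v_t$ is nonincreasing.

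We show by induction that $v_t\le8m/t$. This holds for $t=1$. For $t\ge2$, let $s=\lceil t/2\rceil$ and $\ell=t-s+1\ge t/2$. Let $c_i$ count the rounds $j\in[s,t]$ with $i\in Q_j$. Every super arm played in these rounds was active in round $s$, so
$$\sum_i\frac{c_i}{N_i^s}=\sum_{j=s}^t\sum_{i\in Q_j}\frac1{N_i^s}\le\ell v_s .$$
Using Cauchy–Schwarz twice, together with $\sum_{k\ge N}k^{-2}\le2/N$,
$$\ell v_t\le\sum_{j=s}^tv_j=\sum_i\sum_{k=N_i^s}^{N_i^s+c_i-1}\frac1k\le\sum_i\sqrt{\frac{2c_i}{N_i^s}}\le\sqrt{2m\ell v_s}.$$
By induction $v_s\le16m/t$, so $v_t^2\le2mv_s/\ell\le64m^2/t^2$.

Thus phase $n/2$ ends with $v(S,N^P)\le v_{n/2}\le16m/n$ for all active $S$. ∎

*Proof of Lemma 4.* Condition on the history at the start of the phase. This fixes $\mathcal A$, $S^\circ$ and $N^0$. All reports used in the phase are fresh, so Lemma 2 applies.

Put $M=dn/(16m)$ and $\tau^2=4\sigma^2/M$. By Lemma 1(b), $\tau\|h\|\lesssim u_n$. For $S\in\mathcal A$ and $L=L(S,N^0)$, Lemma 3 gives
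$$\sum_{i\in L}\frac1{N_i^0}\le\frac{16m}n,\qquad N_i^0\ge M\ \text{ for }i\in S\setminus L. \tag{6}$$
The second statement holds because, for such $i$, the set $L$ has $d$ arms with counters at most $N_i^0$.

Let $\psi(x)=(e^{x^2/\tau^2}-2)_+$. For any vector $x$, the triangle inequality and Lemma 1(a) give
$$\|x_S\|\le b\|x_L\|_2+\|x_{S\setminus L}\|,\qquad\|x_{S\setminus L}\|^4\lesssim u_n^4\Big(2+\frac1K\sum_{i\in S\setminus L}\psi(x_i)\Big). \tag{7}$$
For $N\ge M$, Lemma 2(a) gives
$$\mathbb E\psi(\bar\zeta_i(N))\le\int_2^\infty2y^{-4N/M}dy\le2\cdot2^{-4N/M}.$$
Consequently,
$$\mathbb E\psi(\bar\zeta_i(N))\le1\ \text{ for }N\ge M,\qquad\sum_{N\ge M}\mathbb E\psi(\zeta_i(N))\le M. \tag{8}$$

*Bound on $E_1$.* Throughout Steps 2 and 3 we have $\zeta^t_i\le x_i:=\bar\zeta_i(N_i^0)$. Apply (7) to $S^\circ$ and this $x$. By Minkowski's inequality, Lemma 2(a) and (6),
$$\Big\|\sum_{i\in L}x_i^2\Big\|_{L^2}\lesssim\sigma^2m/n .$$
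By (6) and (8), $\mathbb E\|x_{S^\circ\setminus L}\|^4\lesssim u_n^4$. Hence $\mathbb EE_1^4\lesssim u_n^4$.

*Bound on $E_2$.* Let $L_t=L(S_t,N^0)$. By (7), $E_2\le F_1+F_2$, where
$$F_1^2=\frac{b^2}n\sum_t\|\zeta^t_{L_t}\|_2^2,\qquad F_2^2=\frac1n\sum_t\|\zeta^t_{S_t\setminus L_t}\|^2 .$$

Every arm of $L_t$ is queried in round $t$, so each pair of an arm and a counter value contributes to $F_1$ at most once. With (6), this gives
$$\sum_t\|\zeta^t_{L_t}\|_2^2\le32\sigma^2m+\sum_i\sum_{N\ge N_i^0}\Big(\zeta_i(N)^2-\frac{\sigma^2}{N_i^0}\Big)_+ .$$
Each summand is at most $\zeta_i(N)^4N_i^0/\sigma^2$, whose $L^2$ norm is $\lesssim\sigma^2N_i^0/N^2$. These norms sum to $O(\sigma^2)$ for each arm. So $\|F_1^2\|_{L^2}\lesssim b^2\sigma^2m/n\le u_n^2$.

For $F_2$, Cauchy–Schwarz gives $F_2^4\le\frac2n\sum_t\|\zeta^t_{S_t\setminus L_t}\|^4$. Apply (7), and then Lemma 2(b) with $\pi=d/K$ and $\Psi_i(N)=\psi(\zeta_i(N))\mathbf 1\{N\ge M\}$. By (6) and (8),
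$$\mathbb EF_2^4\lesssim\frac{u_n^4}n\Big(4n+\frac1K\cdot\frac Kd\cdot mM\Big)\lesssim u_n^4 .\qquad∎$$

### D Proofs of Theorems 3 and 6

Fix an algorithm and an instance made of blocks. Let $W$ be the union of the hidden sets, and write $W+i=W\cup\{i\}$. Let $P_W$ be the law of the transcript, consisting of the server's randomness and all $T$ messages. These laws are mutually absolutely continuous, because all means lie in $(0,1)$. Expectations below include the prior on $W$, so a lower bound on expected regret holds for at least one $W$.

For a block with candidates $\mathcal C$ and hidden set $V$, define
$$D=\frac1n\,\mathbb E\sum_{i\in\mathcal C\setminus V}\mathrm{KL}(P_W\|P_{W+i}).$$

**Lemma 5.** *In every round, the payment of a block falls short of its best possible payment by $\gtrsim\delta\min\{J,ke^{-8D}\}$ in expectation.*

*Proof.* Let $S$ be the super arm played in that round, which is a function of the transcript. Let $Y=|V\setminus S|$.

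*Missed arms cause regret.* Measure each arm's deficit from $\frac12+\delta$ in units of $\delta/2$, so that deficits are $0$, $1$ or $2$. Let $f=k-|V|\le J$. Taking $V$ and $f$ spare arms gives total deficit $f$.

The set $S$ takes $f+Y$ arms of the block outside $V$, and at most $J$ of them are spare. So its $J$ largest deficits sum to at least $\min\{f+Y,2J\}$. The shortfall is therefore at least $\frac\delta2\min\{Y,J\}$. It remains to bound $\gamma=\mathbb E\min\{Y,J\}$ from below.

*Adding one hidden arm.* Let $\ell_i=\ln(dP_W/dP_{W+i})$, evaluated at the transcript. If $|V|<k$ and $i\in\mathcal C\setminus V$, the prior probability of $W+i$ is $\frac{|V|+1}{n-|V|}$ times that of $W$. Put
$$\Lambda=\mathbf 1\{|V|<k\}\,\frac{|V|+1}{n-|V|}\sum_{i\in\mathcal C\setminus(V\cup S)}e^{-\ell_i}.$$
Changing measure from $W$ to $W'=W+i$, with $V'=V\cup\{i\}$, gives
$$\mathbb E[\Lambda\mathbf 1\{Y<J\}]=\sum_{W':\,|V'|>k-J}\Pr[W']\sum_{i\in V'}P_{W'}\big(i\notin S,\ |V'\setminus S|\le J\big)\le\mathbb E[Y\mathbf 1\{Y\le J\}]\le\gamma. \tag{9}$$

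*The variable $\Lambda$ is often large.* We have $(\ell_i)_+\le\ell_i+e^{-\ell_i}$, and $e^{-\ell_i}$ has mean one under $P_W$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{i\in\mathcal C\setminus V}(\ell_i)_+\le4n(D+1).$$
The event $k/2\le|V|+1\le k$ has probability $\min\{J,\lfloor k/2\rfloor+1\}/(J+1)\ge1/2$. So both events hold with probability at least $1/4$.

The sum defining $\Lambda$ has at least $n-2k\ge n/2$ terms. When both events hold, Jensen's inequality gives
$$\Lambda\ge\frac k{2n}\cdot\frac n2\,e^{-8(D+1)}=:\Lambda_0 .$$
Since $\Pr[Y\ge J]\le\gamma/J$, inequality (9) gives $\gamma\ge\Lambda_0(\frac14-\gamma/J)$. Hence $\gamma\ge\frac18\min\{\Lambda_0,J\}$. ∎

**Lemma 6.** *If the algorithm is $\varepsilon$-LDP and the blocks are indexed by $s$, then $\sum_sn_sD_s/\delta_s^2\le12\phi T$.*

*Proof.* Fix $W$, a round, and the history before it. These determine the super arm $S$ and the mechanism $\mathcal M$. Let $\nu$ be the law of $X_S$, and let $\bar{\mathcal M}$ be the law of the message. For almost every message $z$, the function
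$$f_z(x)=\frac{d\mathcal M(\cdot\mid x)}{d\bar{\mathcal M}}(z)$$
takes values in $[e^{-\varepsilon},e^\varepsilon]$ and has $\mathbb E_\nu f_z=1$.

Let $U$ be the set of candidates in $S\setminus W$. For $i\in U$, the variables $\chi_i=2x_i-1$ are independent uniform signs under $\nu$. Put $c_i(z)=\mathbb E_\nu[f_z\chi_i]$. Then $|c_i|\le1$ and $\mathbb E_{\bar{\mathcal M}}c_i=0$.

Adding an arm $i\in U$ of block $s$ to $W$ multiplies $\nu$ by $1+2\delta_s\chi_i$. It therefore multiplies $\bar{\mathcal M}$ by $1+2\delta_sc_i$. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le\frac12$, the divergence in this round is at most $4\delta_s^2\,\mathbb E_{\bar{\mathcal M}}c_i^2$. Candidates outside $S$ contribute nothing.

Let $\Gamma=\sum_{i\in U}c_i(z)^2$. For $\varepsilon\le1$, Bessel's inequality gives $\Gamma\le\mathrm{Var}_\nu f_z\le(e^\varepsilon-1)^2\le3\varepsilon^2$. For every $\varepsilon$, Jensen's inequality under the probability measure $f_z\nu$ gives
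$$e^{\Gamma}\le\mathbb E_\nu\big[f_ze^{\sum_ic_i\chi_i}\big]\le e^{\varepsilon+\Gamma/2},$$
so $\Gamma\le2\varepsilon$. Thus $\Gamma\le3\phi$. The chain rule for KL divergence over the $T$ rounds completes the proof. ∎

*Proof of Theorem 3.* Use one block with $n=m-1$, $k=K$, $J=1$ and
$$\delta^2=\frac{n\ln(eK)}{96\phi T}\le\frac1{96}.$$
Its decision set and reward are those of the theorem. Lemma 6 gives $8D\le\ln(eK)$, so $ke^{-8D}\ge1/e$. By Lemma 5, the regret is $\gtrsim T\delta$. ∎

*Proof of Theorem 6(a).* The dual norm $\|\cdot\|_*$ is symmetric, and $b=\max\{\|a\|_2:\|a\|_*\le1\}$. Choose a maximizer $a\ge0$. For each $j\in[K]$, take a block of weight $a_j$ with
$$k=J=1,\qquad n_j=4+\Big\lfloor\frac{ma_j^2}{6b^2}\Big\rfloor,\qquad\delta_j=\frac14\sqrt{n_j/T}\le\frac14 .$$
This uses at most $5K+m/6\le m$ arms. The reward is linear with coefficient vector $a$, so it satisfies Assumptions 1 and 2.

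Exactly one arm of each block is observed per round, and $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\delta))\le4\delta^2$ for $\delta\le\frac14$. Hence $D_j\le4\delta_j^2T/n_j=1/4$. By Lemma 5, the regret is
$$\gtrsim\sum_ja_j\sqrt{n_jT}\ge\sum_j\frac{a_j^2}b\sqrt{mT/6}=b\sqrt{mT/6}.\qquad∎$$

*Proof of Theorem 6(b).* Let $H=\max\{1,\lfloor\log_4K\rfloor\}$. For $s\in[H]$, put $J_s=4^{H-s}$ and $k_s=2^{s-1}J_s$. Then $\sum_sJ_s\le\sum_sk_s\le K<4^{H+1}$. Let $y\in\mathbb R^K$ have $J_s$ entries equal to $\sqrt s$ for each $s$, and zeros elsewhere.

*The vector $y$ captures $w$.* Given $j\le K$, let $s\in[H]$ be largest with $j\le16J_s$. It exists because $16J_1>K$. Then $K/j<4^{s+1}$, so
$$h_j\le2\sqrt s\le2y^\downarrow_{\lceil j/16\rceil}.$$
By (4) and Lemma 1(b), $\|y\|\ge\|h\|/32\gtrsim w$.

*The instance.* Choose $a$ with $\|a\|_*\le1$ and $\langle a,y\rangle=\|y\|$. The dual ball is symmetric and convex. So we may assume that $a$ vanishes where $y$ does, and equals a constant $a_s\ge0$ where $y=\sqrt s$. The numbers $\omega_s=a_sJ_s\sqrt s/\|y\|$ then sum to one.

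Give block $s$ the weight $a_s$, the parameters $k_s$ and $J_s$, and
$$n_s=4k_s+\lfloor\omega_sm/6\rfloor,\qquad\delta_s=\delta\sqrt s,\qquad\text{where }\ \delta^2=\frac m{2000\,\phi T}.$$
This uses at most $5K+m/6\le m$ arms. Since $H\le\ln(eK)$, the condition on $T$ gives $\delta_s\le1/4$.

The reward of $S$ is a minimum of linear forms $\langle a',\mu_S\rangle$, where each $a'$ is a rearrangement of $a$. Each form is monotone and has dual norm at most one, so Assumptions 1 and 2 hold.

*The regret.* Since $n_s\ge\omega_sm/6$, Lemma 6 gives
$$\sum_s\omega_s\frac{D_s}s\le\frac{72}{2000}<\frac1{24}.$$
By Markov's inequality, the blocks with $D_s\le s/12$ have total $\omega$-weight at least $1/2$. Each of them satisfies $k_se^{-8D_s}\ge k_s2^{-s}=J_s/2$. The regret is the weighted sum of the block shortfalls, all of which are nonnegative. Lemma 5 therefore gives regret
$$\gtrsim T\sum_{s:\,D_s\le s/12}a_s\,\delta\sqrt s\,J_s\ge\frac{T\delta\|y\|}2\gtrsim w\sqrt{mT/\phi}.\qquad∎$$
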